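# How Often Must a Token Be Seen? Tight Rates for the Long Tail in Embedding Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding tables are trained on streams in which most tokens are rare. Existing token-wise guarantees for non-convex embedding learning bound a gradient that carries the token's frequency as a factor, so for rare tokens they hold even if nothing is learned. We remove this factor and determine what one pass over $T$ samples can achieve. The error of a token is the squared norm of its gradient conditional on its occurrence.

Fix $\gamma>0$ and let $\log^3T\le n\le T^{1/2-\gamma}$. We prove that the best expected error that can be guaranteed to every token with at least $n$ expected occurrences is $\Theta(1/\log n)$. A new algorithm attains this rate for any vocabulary and any interaction pattern. The matching lower bound holds for all one-pass first-order methods, under power-law frequencies and in logarithmic embedding dimension. For $n\ge T^{1/2+\gamma}$ the error becomes polynomially small, so the exponent $1/2$ is sharp.

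For the average tail token the rate is $\Theta(n^{-1/2})$. Frequency-aware SGD attains it, and no method that is equally accurate on frequent tokens does better, even with variance reduction.

## 1 Introduction

An embedding model stores one vector for each user, item or word, and a training sample touches only a few of these vectors. Token frequencies typically follow a power law, so some vectors receive many orders of magnitude more updates than others. The success of Adagrad (Duchi et al., 2011) and Adam (Kingma and Ba, 2015) on such models is commonly attributed to their treatment of rare tokens.

Li et al. (2021) turned this intuition into an algorithm. Their Frequency-aware SGD (FA-SGD) gives a token of frequency $p_k$ a learning rate of order $(p_kT)^{-1/2}$. For smooth non-convex objectives they prove

$$\mathbb E\|\nabla_kf\|^2=O\big(1/T+\sqrt{p_k/T}\big)\quad\text{for every token }k,\tag{1}$$

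where $\nabla_kf$ is the gradient with respect to the embedding of $k$. They leave minimax optimality open.

For rare tokens there is a more basic difficulty. If sample gradients are bounded by $1$, then $\|\nabla_kf\|\le p_k$ everywhere, including at initialization. Progress on token $k$ is measured by $\|\nabla_kf/p_k\|^2$. In terms of the expected count $n_k=p_kT$, (1) bounds this quantity by $O(T/n_k^{3/2})$, which is trivial unless $n_k\gtrsim T^{2/3}$. Yet at most $2\sqrt T$ tokens can have $n_k\ge\sqrt T$. In the industrial experiment of Li et al., $\sqrt T$ is about $1.6\times10^5$, while a feature has about $10^8$ tokens on average.

A token whose partners are held fixed reaches an error that is polynomially small in its own count. Its partners are also being trained, however, and this leads to the following questions.

> **Questions.** *Can every token be learned once it has been seen often enough, however small its share of the data? How often is enough? Can any optimizer serve the long tail better than a frequency-dependent learning rate?*

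**Our contributions.** We answer these questions for one-pass first-order methods.

- We propose Prioritized Frequency-aware SGD (PF-SGD). It gives expected error $O(1/\log n)$ to every token with $n_k\ge n$, as soon as $n\ge\log^3T$. To our knowledge this is the first non-trivial guarantee for individual tail tokens under general non-convex losses.
- We prove that $1/\log n$ is optimal for $n\le T^{1/2-\gamma}$. In this range, error $\varepsilon$ for every token costs $\exp(\Theta(1/\varepsilon))$ occurrences. For $n\ge T^{1/2+\gamma}$ the error is polynomially small.
- We prove that FA-SGD is optimal for the average tail token. Variance reduction improves $n^{-1/2}$ to $n^{-2/3}$ when frequencies are uniform. We show that a single frequent partner removes this gain entirely.

Both lower bounds rest on one mechanism: frequent tokens can force a rare token to be relearned many times.

### 1.1 Related Literature

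**Optimizers under imbalance.** Kunstner et al. (2024) and Kunstner and Bach (2025) connect the advantage of sign-based methods to heavy-tailed frequencies. Everett and Paquette (2026) study momentum with sparse updates, and Lezane et al. (2026) compare optimizer geometries under imbalance. Jiang et al. (2024) separate Adagrad from SGD under coordinate-wise assumptions. These comparisons do not determine the best error attainable on a rare token.

**Lower bounds for stationary points.** Carmon et al. (2020) and Arjevani et al. (2023) prove tight bounds for the norm of the whole gradient, all polynomial in the accuracy. We borrow their idea of a chain of hidden random directions. In those constructions the length of the chain is limited by the range of the function. Our main construction makes a token traverse an arbitrarily long chain, although it can lower its own loss by only a constant.

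**Local search.** Geometrically weighted gadgets that restart one another are a known source of long improvement paths in discrete problems (Skopalik and Vöcking, 2008; Kaznatcheev et al., 2020). We need a smooth version that has no spurious approximate stationary points and cannot be shortcut by oracle queries. Caragiannis et al. (2011) compute approximate equilibria by processing players in groups of similar cost. Balliu et al. (2025) make every node of a bounded-degree network locally optimal in polylogarithmically many communication rounds, with unrestricted local computation. Our algorithm uses shifted partitions (Hochbaum and Maass, 1985) and multiplicative weights (Freund and Schapire, 1999).

**Notations:** $\|\cdot\|$ is the Euclidean norm, logarithms are natural, and $[M]=\{1,\dots,M\}$.

## 2 Problem Setup

Let $U$ and $V$ be finite sets of users and items, and let $X=U\cup V$ be the set of tokens. Token $k$ has embedding $\theta_k\in\mathbb R^d$, a row of $\Theta$. A sample $(i,j,y)\sim\mathcal D$ consists of a user, an item and a label from a finite set. The objective is

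$$f(\Theta)=\mathbb E\,\ell(\theta_i,\theta_j;y).$$

Let $D(k,l)=D(l,k)$ be the probability that the sampled pair is $\{k,l\}$. Put $p_k=\sum_lD(k,l)>0$, so that $\sum_kp_k=2$, and put $p(S)=\sum_{k\in S}p_k$. For a stream of $T\ge2$ independent samples, let $n_k=p_kT$ and $X_n=\{k:n_k\ge n\}$. The *conditional gradient* and the *error* of token $k$ are

$$G_k(\Theta)=\frac{\nabla_kf(\Theta)}{p_k}=\mathbb E\big[\nabla_{\theta_k}\ell\mid k\in\{i,j\}\big],\qquad \mathcal E_k(\Theta)=\|G_k(\Theta)\|^2.$$

**Assumption 1 (Smoothness).** For each $y$, the gradient of $\ell(\cdot,\cdot;y)$ on $\mathbb R^{2d}$ has norm at most $1$ and is $1$-Lipschitz.

**Assumption 2 (Bounded gain per token).** For all $u,v,y$, both $\ell(0,v;y)$ and $\ell(u,0;y)$ are at most $\ell(u,v;y)+1$.

Other constants are handled by rescaling $\ell$. Assumption 1 gives $\mathcal E_k\le1$. Assumption 2 holds for any loss with values in $[0,1]$, and it survives the addition of per-token regularizers minimized at zero. It excludes instances that are hard merely because a rare token has a loss with an enormous range. An *instance* is a pair $(\mathcal D,\ell)$ satisfying both assumptions.

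A *one-pass algorithm* knows $\mathcal D$ and $T$, and accesses $\ell$ as a black box. On receiving $(i_t,j_t,y_t)$, it may query the value and gradient of $\ell(\cdot,\cdot;y_t)$ at $K$ adaptively chosen points. After $T$ samples it outputs $\widehat\Theta$. Its randomness, memory and computation are unrestricted. This class contains SGD, Adagrad, Adam and online variance-reduced methods, with any batch size. Our upper bounds use $K=1$ and need only the marginals $p_k$.

**Remark 2.1.** Li et al. (2021) write their model with binary labels and a symmetric loss. We allow general labels, as in the usual stochastic oracle model, and our lower bounds use this freedom. Symmetry can be imposed at no cost. Split each embedding into two halves and use $\frac12[\ell(u',v'';y)+\ell(v',u'';y)]$. This contains the original problem as a separate summand, and one query to it is simulated by two queries to $\ell$.

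Algorithm 1 is FA-SGD restricted to a set of tokens. Bounded gradients make a cap on the learning rate unnecessary.

> **Algorithm 1: FA-SGD$(\Theta^0,S,B)$**
>
> 1. For $t=0,\dots,B-1$, draw a fresh sample and let $g^t$ be its gradient at $\Theta^t$. Set $\theta_k^{t+1}=\theta_k^t-g_k^t/\sqrt{p_kB}$ for $k\in S$, and leave the other rows unchanged.
> 2. Output $\Theta^\tau$, with $\tau$ uniform on $\{0,\dots,B-1\}$.

Training a token can spoil partners that were trained earlier. Algorithm 2 therefore learns an order of training. Tokens that keep failing gain priority, and tokens of high priority are trained last.

> **Algorithm 2: Prioritized Frequency-aware SGD**
>
> **Input:** $T$, $n$ and $\{p_k\}$. Set $W=\frac1{12}\log n$, $J=\lceil\log T\log n\rceil$ and $B=\lfloor T/(15J\log T)\rfloor$. Let $w^1$ be the uniform distribution on $X_n$.
>
> For $r=1,\dots,J$:
>
> 1. Draw $\xi$ uniformly from $[0,1)$. Give each $k\in X_n$ the priority $\rho_k=w_k^r/p_k$ and the level $\lfloor\xi+(\log\rho_k)/W\rfloor$.
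> 2. Start from $\Theta=0$. For each non-empty level $S$ in increasing order, replace $\Theta$ by FA-SGD$(\Theta,S,B)$. Call the result $\Theta^{(r)}$.
> 3. Evaluate $B$ fresh gradients $g^t$ at $\Theta^{(r)}$. Set $\widehat G_k=\sum_tg_k^t/(p_kB)$ and $\widehat{\mathcal E}_k^r=\min\{1,\|\widehat G_k\|^2\}$.
> 4. Set $w_k^{r+1}\propto w_k^r(1+\widehat{\mathcal E}_k^r)$.
>
> **Output:** $\Theta^{(r)}$, with $r$ uniform on $[J]$.

## 3 Theoretical Results

We first determine the error that can be promised to every token, and then turn to the average token. All proofs are in Appendix A.

### 3.1 Convergence of PF-SGD for Every Token

**Theorem 3.1 (PF-SGD).** There is an absolute constant $C$ such that, if $\max\{C,\log^3T\}\le n\le T$, then on every instance PF-SGD uses at most $T$ samples and satisfies

$$\mathbb E\,\mathcal E_k(\widehat\Theta)\le\frac{C}{\log n},\qquad\forall k\in X_n.$$

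The bound does not depend on the dimension, the vocabulary size or the way users are paired with items. The key step is to charge the damage done to a token to the higher-priority partner that caused it. The random shift makes the total charge $O(1/W)$.

For very frequent tokens, an elementary thresholded mini-batch method does much better. We record this only to locate the transition, and do not optimize its rate.

**Proposition 3.1 (Frequent tokens).** For $1\le n\le T$, some one-pass algorithm satisfies $\mathbb E\max_{k\in X_n}\mathcal E_k(\widehat\Theta)=O(\sqrt{T\log T}/n)$ on every instance.

### 3.2 Can any algorithm beat the logarithmic rate?

Below the square root of the sample size, no one-pass algorithm can. This holds for any prescribed frequencies without large gaps.

**Theorem 3.2 (Lower bound for individual tokens).** Fix $\gamma\in(0,1/2)$ and $\Lambda>1$. There are $c,C>0$, depending only on $\gamma$ and $\Lambda$, with the following property. Let $T\ge C$ and $2\le n\le T^{1/2-\gamma}$. Take any user and item marginals such that

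$$\text{for each }p\in[n/T,\,T^{-\gamma}],\text{ some user and some item have frequency in }[p,\Lambda p].\tag{2}$$

For every one-pass algorithm there are an instance with these marginals and $d\le C\log(KT)$, and a set $S\subseteq X_n$ with $|S|\le C\log n$, such that

$$\mathbb P\Big(\max_{k\in S}\mathcal E_k(\widehat\Theta)\ge c\Big)\ge0.7.$$

In particular, $\max_{k\in X_n}\mathbb E\,\mathcal E_k(\widehat\Theta)=\Omega(1/\log n)$.

The set $S$ is a path of tokens whose counts decrease geometrically from $O(n^{2+\gamma})$ to order $n$. Each step of one token hands the next token a fresh task of several steps. The first token can move again only when that task is finished. Every loss has bounded gain, but the last token must solve more tasks than it has samples. An algorithm can only randomize which of the $O(\log n)$ tokens is left unfinished.

**Corollary 3.1 (Exponential and polynomial tails).** Suppose the $s$-th largest user and item frequencies are proportional to $e^{-\nu s}$ with $\nu>0$, or to $s^{-\nu}$ with $\nu>1$. Suppose also that the rarest user and the rarest item have expected count at most $n$. Then the conclusion of Theorem 3.2 holds, with constants depending on $\gamma$ and $\nu$.

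Indeed, the largest frequency is bounded below in terms of $\nu$, and consecutive frequencies differ by a factor of at most $e^\nu$. So (2) holds for large $T$. These families include the two for which Li et al. (2021) compare FA-SGD with SGD.

For any fixed $K\ge1$, define the minimax error

$$\mathcal R(n,T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \max_{k\in X_n}\mathbb E\,\mathcal E_k(\widehat\Theta).$$

The preceding results combine as follows.

**Corollary 3.2 (Transition at $\sqrt T$).** For fixed $\gamma\in(0,1/2)$ and large $T$,

$$\mathcal R(n,T)=\begin{cases}\Theta(1/\log n),&\log^3T\le n\le T^{1/2-\gamma},\\[2pt] O\big(T^{-\gamma}\sqrt{\log T}\big),&T^{1/2+\gamma}\le n\le T.\end{cases}$$

### 3.3 Optimality of FA-SGD for the Average Token

The descent argument of Li et al. (2021) does give information about the tail if the sum over tokens is retained.

**Proposition 3.2 (FA-SGD).** If the rows of $\Theta^0$ in $S$ are zero, Algorithm 1 satisfies

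$$\sum_{k\in S}p_k\sqrt{p_kB}\;\mathbb E\,\mathcal E_k(\Theta^\tau)\le\tfrac32\,p(S).$$

In particular, with $S=X$ and $B=T$,

$$\sum_{k\in X}p_k\sqrt{n_k}\;\mathbb E\,\mathcal E_k(\Theta^\tau)\le3.\tag{3}$$

On average, then, a token has error $O(n_k^{-1/2})$. Standard SGD with learning rate $O(T^{-1/2})$ moves token $k$ by only $O(n_k/\sqrt T)$ in expectation, and so leaves the tail near its initialization.

One might expect variance reduction to improve (3). If all frequencies equal $p$, the stochastic gradient is $\sqrt p$-Lipschitz in mean square, and the rate of SPIDER (Fang et al., 2018) corresponds to an average error of order $(pT)^{-2/3}$. The next theorem shows that imbalance removes this gain.

**Theorem 3.3 (Lower bound for the average token).** Consider one item, denoted $0$, and $Q$ equally frequent users. Let $T=Qn$ with $n\ge\max\{64,\log^2T\}$. For every one-pass algorithm there is an instance with $d=O(\sqrt n\log(KT))$ on which

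$$n\,\mathbb E\,\mathcal E_0(\widehat\Theta)+\frac{\sqrt n}{Q}\sum_{i=1}^Q\mathbb E\,\mathcal E_i(\widehat\Theta)\ge c,$$

where $c>0$ is an absolute constant.

**Corollary 3.3 (Optimality of FA-SGD).**

1. In the setting of Theorem 3.3, suppose an algorithm guarantees $\mathbb E\,\mathcal E_0\le A/\sqrt T$, as FA-SGD does with $A=3$. If $n\le c\sqrt T/(2A)$, its worst-case average user error is at least $c/(2\sqrt n)$. That of FA-SGD is at most $3/\sqrt n$.
2. For $\alpha>1/2$, no one-pass algorithm keeps $\sum_kp_kn_k^\alpha\,\mathbb E\,\mathcal E_k$ bounded over all instances and all $T$.

The first part is immediate. For the second, take $Q=n$, which makes the sum at least $c\,n^{\alpha-1/2}$.

## 4 Conclusion

The long tail obeys two different laws. The average token can be learned at rate $n^{-1/2}$, and frequency information alone suffices to reach this optimal rate. A guarantee for every token is also possible, but its optimal rate is $1/\log n$ until $n$ approaches $\sqrt T$.

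The lower bounds concern worst-case losses and pairings in the one-pass oracle model. They do not cover algorithms that store samples and query them again, and they leave room for faster rates on specific models such as factorization machines. We also do not know whether the condition $n\ge\log^3T$ can be removed from Theorem 3.1.

## Appendix A: Analysis

### A.1 Upper Bounds

Applying Assumption 1 to each sample and averaging gives

$$f(\Theta+\Delta)\le f(\Theta)+\sum_kp_k\Big(\langle G_k(\Theta),\Delta_k\rangle+\tfrac12\|\Delta_k\|^2\Big).\tag{4}$$

By Assumption 2, setting row $k$ to zero raises $f$ by at most $p_k$. Hence

$$f(\Theta)-f(\Theta')\le p(S)\quad\text{if }\Theta\text{ is zero on }S\text{ and agrees with }\Theta'\text{ elsewhere.}\tag{5}$$

**Proof of Proposition 3.2.** Given $\Theta^t$, the increment of a row $k\in S$ has mean $-\sqrt{p_k/B}\,G_k(\Theta^t)$ and second moment at most $1/B$. By (4),

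$$\sum_{k\in S}p_k\sqrt{p_k/B}\;\mathbb E\,\mathcal E_k(\Theta^t)\le\mathbb E\big[f(\Theta^t)-f(\Theta^{t+1})\big]+\frac{p(S)}{2B}.$$

Sum over $t<B$ and apply (5). ∎

**Proof of Theorem 3.1.** Take $C$ large enough that $W\ge1$.

*Sample budget.* Any two weights differ by a factor of at most $2^J$, and $1/T\le p_k\le1$ on $X_n$. So a round has at most $(J\log2+\log T)/W+2\le14\log T$ non-empty levels. Including step 3, it uses at most $15B\log T\le T/J$ samples.

Put $n'=nB/T$. Then $p_kB\ge n'$ on $X_n$. Since $\log^2T\le n^{2/3}$, we have $n'=\Omega(n^{1/3}/\log n)$.

*One round.* Condition on the earlier rounds and write $w=w^r$. For a level $S$, let $\Theta^S$ be the iterate just after $S$ has been processed. The rows of $S$ are zero when its turn begins, and priorities within $S$ differ by a factor of at most $e^W$. Given $\xi$, Proposition 3.2 yields

$$\sum_{k\in S}w_k\,\mathbb E\,\mathcal E_k(\Theta^S)\le\Big(\max_{k\in S}\rho_k\Big)\frac{3p(S)}{2\sqrt{n'}}\le\frac{3e^W}{2\sqrt{n'}}\sum_{k\in S}w_k.$$

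Afterwards only tokens of higher level move. Let $a_k$ be the sum of $D(k,l)/p_k$ over $l\in X_n$ of higher level than $k$. Then $G_k$ changes by at most $2a_k$, so $\mathcal E_k$ grows by at most $4a_k$.

Token $l$ can have a higher level than $k$ only if $\rho_l>\rho_k$. In that case it does so with probability at most $\log(\rho_l/\rho_k)/W\le\rho_l/(2W\rho_k)$. Therefore

$$\mathbb E\sum_kw_ka_k\le\sum_{k,l\in X_n}\rho_kD(k,l)\frac{\rho_l}{2W\rho_k}\le\frac1{2W}\sum_{l\in X_n}p_l\rho_l=\frac1{2W}.$$

Since $e^W=n^{1/12}$, we conclude that

$$\mathbb E\sum_kw_k^r\,\mathcal E_k(\Theta^{(r)})\le\frac{3e^W}{2\sqrt{n'}}+\frac2W=O\Big(\frac1{\log n}\Big).\tag{6}$$

*From weighted averages to individual tokens.* Given $w^r$ and $\Theta^{(r)}$, the estimate $\widehat G_k$ is unbiased with variance at most $1/n'$. The square roots of $\widehat{\mathcal E}_k^r$ and $\mathcal E_k(\Theta^{(r)})$ differ by at most $\|\widehat G_k-G_k\|$. So, conditionally,

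$$\mathbb E\,\widehat{\mathcal E}_k^r\le2\mathcal E_k(\Theta^{(r)})+2/n',\qquad\mathcal E_k(\Theta^{(r)})\le2\,\mathbb E\,\widehat{\mathcal E}_k^r+2/n'.\tag{7}$$

The normalizing factor in step 4 is $1+\sum_lw_l^r\widehat{\mathcal E}_l^r$. Use $w_k^{J+1}\le1$, $|X_n|\le2T$, and $x/2\le\log(1+x)\le x$ on $[0,1]$. For every $k\in X_n$ this gives

$$\frac12\sum_{r=1}^J\widehat{\mathcal E}_k^r\le\log(2T)+\sum_{r=1}^J\sum_lw_l^r\,\widehat{\mathcal E}_l^r.$$

Take expectations, divide by $J$, and apply (6) and (7). We obtain

$$\mathbb E\,\mathcal E_k(\widehat\Theta)=O\Big(\frac{\log T}{J}+\frac1{\log n}+\frac1{n'}\Big)=O\Big(\frac1{\log n}\Big).\qquad∎$$

**Proof of Proposition 3.1.** Let $\epsilon^2=C\sqrt{T\log T}/n$ for a large constant $C$. We may assume $\epsilon\le1$. Starting from zero, run at most $J=\lceil T/(n\epsilon^2)\rceil$ rounds of $B=\lfloor T/J\rfloor$ samples. In each round, let $\widehat G_k$ be the mean of the gradients observed for $k\in X_n$, or zero if there are none. If all these means have norm at most $4\epsilon$, stop. Otherwise choose one $k$ that violates the bound and subtract $\widehat G_k$ from $\theta_k$.

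We have $p_kB\ge C^2\log T/(4\epsilon^2)$. By Chernoff's bound, $k$ appears at least $p_kB/2$ times in a round, except with probability $e^{-p_kB/8}$. By the bounded differences inequality, the mean of $s$ i.i.d. vectors of norm at most $1$ is within $(1+t)/\sqrt s$ of its expectation, except with probability $e^{-t^2/2}$. A union bound shows that all estimates are $\epsilon$-accurate with probability at least $1-1/T$.

On this event, (4) shows that each update lowers $f$ by at least $4p_k\epsilon^2\ge4/J$. By (5) the total decrease is at most $2$. So the method stops, and all errors on $X_n$ are then at most $25\epsilon^2$. The failure event contributes at most $1/T\le\epsilon^2$. ∎

### A.2 Tools for the Lower Bounds

For an integer $m\ge2$, put

$$b=50m,\qquad R=10m,\qquad\delta=\frac1{4b}.$$

Fix three smooth non-decreasing functions on $\mathbb R$ with compactly supported derivatives.

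- The *switch* is $\psi=\sin^2\alpha$, where $\alpha$ is smooth, $\alpha=0$ on $(-\infty,1]$, $\alpha=\pi/2$ on $[2,\infty)$, and $0\le\alpha'\le2$. Thus $0\le\psi'\le2$.
- The *push* $\phi$ satisfies $0\le\phi\le5\delta$ and $\phi'\le1$, with $\phi'=1$ on $[-\delta,2\delta]$.
- The *drive* $\Phi$ vanishes on $(-\infty,\delta]$ and satisfies $\Phi\le7$ and $\Phi'\le3$, with $\Phi'=3$ on $[2\delta,2]$.

Define the cutoff $\chi(x)=1-\psi(\|x\|/R)$. Fix a smooth radial function $\omega$ that equals $\|x\|^2/2$ for $\|x\|\le2R$. Outside this ball, its radial derivative lies in $[2R,3R]$ and is eventually constant. The first two derivatives of $\chi$ and $\omega$ are bounded independently of the dimension.

**Lemma A.1 (On or off).** Let $s,F\in\mathbb R$ satisfy $|s-F|\le\delta$ and $F\ge\Phi'(s)-\frac12$, and suppose $F\ge0$ if $s\le1$. Then one of the following holds.

- *On:* $s>2$, so $\psi(s)=1$.
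- *Off:* $-\delta\le s<2\delta$, so $\psi(s)=\psi'(s)=0$, $\phi'(s)=1$ and $F<3\delta=3/(4b)$.

*Proof.* If $s\le1$, then $s\ge F-\delta\ge-\delta$. If $s\in[2\delta,2]$, then $F\ge5/2>s+\delta$, which is impossible. ∎

Our losses are built from independent random *codewords* $v_c$, $c\in\mathcal C$. Each is uniform on the unit sphere of a fixed $d_0$-dimensional subspace, with orthogonal projection $P_c$. The distribution $\mathcal D$ does not depend on them. Fix $0<\mu<\delta/(2R)$, and say that $x$ *misses* $c$ if $\langle v_c,x\rangle\le\mu\|P_cx\|$.

**Lemma A.2 (Hidden codewords).** Fix the sample sequence. Suppose it determines sets $\mathcal C_1\subseteq\dots\subseteq\mathcal C_T$ of *disclosed* codewords and functions $\tilde\ell_t$ with two properties.

1. $\tilde\ell_t$ depends only on the codewords in $\mathcal C_t$.
2. $\tilde\ell_t$ has the same value and gradient as $\ell(\cdot,\cdot;y_t)$ whenever both arguments miss all $c\notin\mathcal C_t$.

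Then any given row of the output misses all $c\notin\mathcal C_T$, except with probability $(2KT+1)|\mathcal C|e^{-d_0\mu^2/2}$.

*Proof.* Fix the random seed, and run the algorithm with answers taken from $\tilde\ell_t$. Its queries at step $t$ are independent of the codewords outside $\mathcal C_t$. Its output is independent of those outside $\mathcal C_T$. A fixed vector fails to miss a codeword with probability at most $e^{-d_0\mu^2/2}$, by the spherical cap bound (Ball, 1997, Lemma 2.2). Take a union bound over the $2KT$ query vectors, the output row and the codewords. If no failure occurs, induction on the queries shows that this run coincides with the true one. ∎

### A.3 Proof of Theorem 3.2

Choose $m$ so that $\Lambda\le b\le m^{1+\gamma}$. Constants in this subsection may depend on $m$. Let $H$ be the least integer with $M:=m^{H-1}\ge10n$. Then $2\le H=O(\log n)$.

**The distribution.** Put $q_h=b^{H-h}n/T$ for $0\le h\le H$. We have

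$$Tq_0\le(10m^2n)^{1+\gamma}n=O(T^{1-3\gamma/2}),$$

so $2q_0\le T^{-\gamma}$ for large $T$. By (2), we can choose tokens $k_0,\dots,k_H$, alternately users and items, with $p_{k_h}\in[2q_h,2\Lambda q_h]$. They belong to $X_n$, and they are distinct because $b^2>\Lambda$.

For $h\in[H]$, give probability $q_h$ to a sample of *type $h$* on the pair $\{k_{h-1},k_h\}$. No token exceeds its marginal. The remaining user and item masses have equal totals. Couple them arbitrarily and give those samples zero loss. Write $x_h$ for the embedding of $k_h$.

**The losses.** We use an ordered tree whose root $o$ is an internal node of depth $0$. An internal node of depth at most $H-2$ has $m$ internal children followed by one leaf. An internal node of depth $H-1$ has a single child, which is a leaf. There are $M$ leaves of depth $H$ and at most $4M$ nodes in all.

For an internal node $a$, let $a_1$ be its first child and $\bar a$ its leaf child. If $a\ne o$, let $a^+$ be its next sibling. The node $a$ represents a task, and $\bar a$ signals that the task is finished.

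Each node $c$ of depth $h\ge1$ has a codeword $v_c$, uniform on the unit sphere of $\mathbb R^d$, and a *score* $s_c=\langle v_c,x_h\rangle$. For internal $a$, define

$$\pi_a=\psi(s_a)\prod_{c\text{ later sibling of }a}\big(1-\psi(s_c)\big),\qquad Z_a=\phi(s_{a_1})+\sum_{c\text{ child of }a}\Phi(s_c)+\psi(s_{\bar a})\,\phi(s_{a^+}).$$

For the root, set $\pi_o=1$ and omit the last term of $Z_o$. Note that $0\le Z_a\le8(m+1)$. With $\chi_0=1$ and $\chi_h=\chi(x_h)$ for $h\ge1$, let

$$r_h=\sum_{a\text{ internal of depth }h-1}\pi_aZ_a,\qquad\ell_h(x_{h-1},x_h)=\omega(x_h)-\chi_{h-1}\chi_h\,r_h.$$

Samples of type $h<H$ have loss $\kappa\ell_h$, for a constant $\kappa$ chosen below.

Samples of type $H$ also carry a uniformly random parity. Number the depth-$H$ leaves $1,\dots,M$ from left to right. The loss of such a sample is $\kappa\ell_H$, except that each term $\phi(s_{a_1})$ is doubled if the number of the leaf $a_1$ has that parity, and deleted otherwise. The mean over the two parities is $\kappa\ell_H$.

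**Regularity.** Call the codewords *incoherent* if $|\langle v_c,v_{c'}\rangle|\le\mu$ for all $c\ne c'$. Assume this holds, with $\mu\le1/(8R^2)$. Suppose $\|x\|\le2R$ and $A$ codewords have inner product at least $1$ with $x$. Cauchy–Schwarz applied to their sum gives $A^2\le4R^2(A+A^2\mu)$, so $A\le8R^2$.

The term $\pi_aZ_a$ vanishes locally when $s_a<1$, and it involves at most $2m+2$ scores. The sum $r_1$ has only one term. Write $\partial_c$ for the partial derivative with respect to $s_c$. Wherever $h=1$ or $\|x_{h-1}\|\le2R$, it follows that $r_h$, its first two derivatives and $\sum_c|\partial_cr_h|$ are bounded by a constant $C_m$. This constant is independent of $H$, $d$ and $\mu$. The same holds for the two parity versions.

Since $\omega\ge0=\omega(0)$, a small constant $\kappa$ makes Assumptions 1 and 2 hold. We now fix a constant $\mu$ that also satisfies $2C_m\mu\le\delta/2$.

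Set $\ell_{H+1}=r_{H+1}=0$, $\chi_{H+1}=1$, and $\Gamma_h=\nabla_{x_h}(\ell_h+\ell_{h+1}/b)$. Then

$$\|G_{k_h}\|=\frac{\kappa q_h}{p_{k_h}}\|\Gamma_h\|\ge\frac{\kappa}{2\Lambda}\|\Gamma_h\|,\qquad h\in[H].\tag{8}$$

**Lemma A.3 (No early stationary point).** If the codewords are incoherent and $\|\Gamma_h\|\le\delta/2$ for all $h\in[H]$, then $\|x_1\|<2R$ and $s_{\bar o}>2$.

*Proof.* If $\|x_h\|\ge2R$, then $\Gamma_h=\nabla\omega(x_h)$ has norm at least $2R$. So $\|x_h\|<2R$ for all $h\in[H]$. All $r_h$ are non-negative, and $-\nabla\chi(x)$ is a non-negative multiple of $x$. Hence, for some $\lambda_h\ge1$,

$$\Gamma_h=\lambda_hx_h-\sum_{c\text{ of depth }h}F_cv_c,\qquad F_c=\chi_h\Big(\chi_{h-1}\,\partial_cr_h+\frac{\chi_{h+1}}b\,\partial_cr_{h+1}\Big).\tag{9}$$

If $\|x_h\|\le R$, then $\lambda_h=\chi_h=1$. Taking the inner product with $v_c$ and using incoherence gives

$$|\lambda_hs_c-F_c|\le\delta.\tag{10}$$

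Let $c$ have depth $h<H$. With the $Z_a$ held fixed, the sum of $\pi_aZ_a$ over the internal nodes in the sibling group of $c$ is affine in $\psi(s_c)$ and lies in $[0,8(m+1)]$. Therefore

$$\partial_cr_{h+1}=\psi'(s_c)\,\zeta_c+\sum_{a:\,a^+=c}\pi_a\psi(s_{\bar a})\phi'(s_c),\qquad|\zeta_c|\le8(m+1).\tag{11}$$

The last sum has at most one term. So $|\partial_cr_{h+1}|\le16m+17\le b/2$, and $\partial_cr_{h+1}\ge0$ when $s_c\le1$. Both facts are trivial for $h=H$. Also, $\partial_cr_h\ge0$ for every $c$ of depth $h$.

Suppose that $s_{\bar o}\le2$. Call an internal node $a$ of depth $h-1$ *current* if:

- $\pi_a=1$, and $\pi_{a'}=0$ for all other internal nodes of that depth;
- $\chi_{h-1}=1$;
- either $a=o$, or the pair $(s_{a^+},F_{a^+})$ is off in the sense of Lemma A.1.

The root is current. Let $a$ be a current node of depth $h-1$. We examine depth $h$ in three steps.

*Step 1: only children of $a$ contribute to (9).* If $c$ is not a child of $a$, then $\partial_cr_h=0$. Hence $F_c\le\frac12$, and (10) gives $s_c<1$. The same holds for the siblings of $c$, so (11) gives $F_c=0$.

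For a child $c$ of $a$, we have $\partial_cr_h=\partial_cZ_a\in[\Phi'(s_c),5]$, so $|F_c|\le6$. Now (9) gives $\|x_h\|\le6(m+1)+\delta\le R$. Thus $\lambda_h=\chi_h=1$, and by Lemma A.1 each child of $a$ is on or off.

*Step 2: $a_1$ is on.* If it were off, then $F_{a_1}\ge\phi'(s_{a_1})=1$, contradicting $F_{a_1}<3\delta$.

*Step 3: $\bar a$ is off.* For $a=o$ this follows from our supposition. For $a\ne o$, suppose $\bar a$ is on. Apply (9) and (11) to the off node $a^+$, which has depth $h-1$. Since $\chi_{h-1}=\chi_h=\pi_a=1$, we get $F_{a^+}\ge1/b$. This contradicts $F_{a^+}<3/(4b)$.

If $h<H$, Steps 2 and 3 show that the last child of $a$ that is on exists and is internal. By Step 1 it is current. By induction there is a current node $a$ of depth $H-1$. For this node $a_1=\bar a$, so Steps 2 and 3 contradict each other. ∎

**Hiding the last leaf.** Order the non-root nodes by depth-first preorder, so that $\bar o$ is last. Apart from the first node, $\phi(s_c)$ occurs in a loss only when multiplied by $\psi(s_{c'})$, where $c'$ immediately precedes $c$. Indeed, $a$ immediately precedes $a_1$, and $\bar a$ immediately precedes $a^+$.

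The expected number of type-$H$ samples is $n\le M/10$. With probability at least $0.9$ there are fewer than $M$ of them. Fix such a sample sequence.

Keep a pointer $z$, initially $1$. When a type-$H$ sample arrives whose parity equals that of $z$, increase $z$ by one before the queries are made. Then $z\le M$ throughout. Moreover, the current loss never contains the push term $\phi$ of the $z$-th depth-$H$ leaf.

Let $\mathcal C_t$ consist of the nodes that precede this leaf. Define $\tilde\ell_t$ from the current loss by replacing $\psi(s_c)$, $\phi(s_c)$ and $\Phi(s_c)$ by zero for all $c\notin\mathcal C_t$.

Consider a query whose arguments miss all $c\notin\mathcal C_t$. If an argument that carries a cutoff has norm at least $2R$, both losses agree with $\kappa\omega(x_h)$ in value and gradient. Otherwise every undisclosed score in the loss is at most $2R\mu<\delta$, so its $\psi$ and $\Phi$ vanish near the query. Its $\phi$ is either absent or multiplied by the $\psi$ of an undisclosed predecessor. So Lemma A.2 applies, and $\bar o\notin\mathcal C_T$.

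**Conclusion.** Take $d=d_0=O(\log(KT))$ large enough that the failure probability in Lemma A.2 is at most $0.1$. By the cap bound, we may also ensure that incoherence fails with probability at most $0.1$.

With probability at least $0.7$, the codewords are incoherent and the output row $x_1$ misses $\bar o$. By averaging, some fixed incoherent family of codewords makes $x_1$ miss $\bar o$ with probability at least $0.7$. On that event, either $\|x_1\|\ge2R$ or $s_{\bar o}<\delta$. Lemma A.3 and (8) then give

$$\max_{h\in[H]}\mathcal E_{k_h}(\widehat\Theta)\ge\Big(\frac{\kappa\delta}{4\Lambda}\Big)^2.$$

Take $S=\{k_1,\dots,k_H\}$. ∎

### A.4 Proof of Theorem 3.3

The item will pass through about $\sqrt n$ stages. At each stage the users face a new mean estimation problem, which takes a user about $\sqrt n$ samples to solve. The item travels a constant distance between stages along a very gentle slope, so the noise can be renewed without violating smoothness.

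**The instance.** Use the functions of Section A.2 with $m=2$, so $b=100$, $R=20$ and $\delta=1/400$. Let $M=\lceil8\sqrt n\rceil$ and $\epsilon=M^{-1/2}$. Split $\mathbb R^d$ into $M$ orthogonal blocks of dimension $d_0$. Write $x=(x_1,\dots,x_M)$ for the item embedding and $u_i$ for the user embeddings.

Take a codeword $v_a$ in block $a$ for each $a\in[M]$. Take a codeword $v_{i,a,r}$ in block $r$ for each $i\in[Q]$, $0\le a<M$ and $r\in[M]$. The *target* $z_{i,a}=\frac1M\sum_rv_{i,a,r}$ has norm $\epsilon$.

Let $\sigma(u)=\chi(u)u$. Its Jacobian $\sigma'$ has operator norm at most $5$, and $\|\sigma(u)\|\le\min\{2R,\|\nabla\omega(u)\|\}$. With the convention $\psi(s_0)=1$, define

$$s_a=\langle v_a,\sigma(x_a)\rangle,\qquad\pi_a=\psi(s_a)\prod_{c>a}\big(1-\psi(s_c)\big),\qquad\beta_{i,a}(u)=1-\psi\Big(\frac{4\|u-z_{i,a}\|}{\epsilon}\Big).$$

Then $\sum_{a=0}^M\pi_a=1$. A sample has a uniform label $(i,r)\in[Q]\times[M]$ and pairs user $i$ with the item. Its loss is $\kappa$ times

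$$\omega(u)+b\epsilon^2\sum_{a=1}^M\big(\omega(x_a)-\Phi(s_a)\big)-\sum_{a=0}^{M-1}\pi_a\Big[\langle v_{i,a,r},\sigma(u)\rangle+\epsilon^2\beta_{i,a}(u)\,\phi(s_{a+1})\Big].\tag{12}$$

**Regularity.** Since $M\epsilon^2=1$, the terms of (12) that do not involve $\omega$ have a bounded total. The first sum is separable across blocks, so after multiplication by $b\epsilon^2$ its gradient and Hessian are $O(1)$. Each square bracket has value, gradient and Hessian $O(1)$.

It remains to bound $\sum_a|\dot\pi_a|$ and $\sum_a|\ddot\pi_a|$ along any unit-speed line. Put $\alpha_a=\alpha(s_a)$. These angles depend on disjoint blocks, so $\sum_a\dot\alpha_a^2$ and $\sum_a|\ddot\alpha_a|$ are $O(1)$. Consider the unit vector

$$\Psi=\bigotimes_{a=1}^M(\cos\alpha_a,\sin\alpha_a).$$

Let $\Psi_a$ and $\Psi_{ac}$ be obtained from $\Psi$ by rotating the indicated factors through a right angle. Together with $\Psi$ they are orthonormal, and

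$$\dot\Psi=\sum_a\dot\alpha_a\Psi_a,\qquad\ddot\Psi=\sum_a\big(\ddot\alpha_a\Psi_a-\dot\alpha_a^2\Psi\big)+2\sum_{a<c}\dot\alpha_a\dot\alpha_c\Psi_{ac}.$$

Both vectors have norm $O(1)$. Index the entries of $\Psi$ by bit strings. Then $\pi_a$ is the sum of the squared entries whose last $1$ is in position $a$, and $\pi_0$ is the squared entry of the zero string. By Cauchy–Schwarz,

$$\sum_a|\dot\pi_a|\le2\|\dot\Psi\|,\qquad\sum_a|\ddot\pi_a|\le2\|\dot\Psi\|^2+2\|\ddot\Psi\|.$$

So an absolute constant $\kappa$ makes both assumptions hold for all codewords. Write $\Gamma_k=G_k/\kappa$.

**Lemma A.4.** If $\|\Gamma_0\|\le\epsilon^2/4$ and $\frac1Q\sum_{i=1}^Q\|\Gamma_i\|^2\le\epsilon^2/400$, then $s_M>2$.

*Proof.* For user $i$,

$$\Gamma_i=\nabla\omega(u_i)-\sum_{a<M}\pi_a\Big[\sigma'(u_i)^\top z_{i,a}+\epsilon^2\phi(s_{a+1})\nabla\beta_{i,a}(u_i)\Big].\tag{13}$$

The two terms in the bracket have norms at most $5\epsilon$ and $40\delta\epsilon=\epsilon/10$. Hence $\|\nabla\omega(u_i)\|\le\|\Gamma_i\|+5.1\epsilon$, and the average of $\|\sigma(u_i)\|$ is at most $6\epsilon$. The mean over $(i,r)$ of each bracket in (12) is therefore at most $7\epsilon^2$ in absolute value.

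Let $\bar\beta_a=\frac1Q\sum_i\beta_{i,a}(u_i)$. Block $a$ of $\Gamma_0$ equals $b\epsilon^2(\nabla\omega(x_a)-F_a\nabla s_a)$, where

$$F_a=\Phi'(s_a)+\frac1b\Big(\psi'(s_a)\zeta_a+\pi_{a-1}\bar\beta_{a-1}\phi'(s_a)\Big),\qquad|\zeta_a|\le14.$$

The bound on $\zeta_a$ holds because a convex combination of numbers in $[-7,7]$ varies by at most $14$ as $\psi(s_a)$ goes from $0$ to $1$.

Thus $|F_a-\Phi'(s_a)|\le0.3$. Since $\epsilon^2/4=b\epsilon^2\delta$, we get $\|\nabla\omega(x_a)\|\le5\cdot3.3+\delta<R$. It follows that $\|x_a\|<R$, $\nabla s_a=v_a$ and $|s_a-F_a|\le\delta$. By Lemma A.1, every index in $[M]$ is on or off.

Suppose $M$ is off. Let $a<M$ be the last index that is on, or $0$ if there is none. Then $\pi_a=1$. By Markov's inequality, at least a fraction $0.84$ of the users have $\|\Gamma_i\|\le\epsilon/8$. For these users $\|u_i\|<R$, and (13) gives

$$\|u_i-z_{i,a}\|\le\epsilon/8+\epsilon/10<\epsilon/4.$$

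So $\bar\beta_a\ge0.84$ and $F_{a+1}\ge0.84/b$. This contradicts the fact that $a+1$ is off. ∎

**Hiding the last stage.** Divide the stream into consecutive windows numbered $0,\dots,M-1$, each with at most $\lceil T/M\rceil$ samples. The expected count of a user in a window is at most $n/M+1\le M/32$. By Chernoff's bound, the count reaches $M/4$ with probability at most

$$(e/8)^{M/4}\le e^{-2\sqrt n}\le T^{-2}.$$

Since $QM\le2T$ and $T\ge64$, with probability at least $0.9$ this happens for no user and no window. Fix such a sample sequence.

During window $a$, disclose $v_1,\dots,v_a$ and all $v_{i,c,r}$ with $c<a$. Also disclose $v_{i,a,r}$ for each label $(i,r)$ seen so far in this window, including the current one. Define $\tilde\ell_t$ from the current loss by replacing $\beta_{i,a}$ by zero, and replacing $\psi(s_c)$ and $\Phi(s_c)$ by zero for $c>a$. It depends only on disclosed codewords.

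Consider a query that misses every undisclosed codeword. For $c>a$ we have $s_c\le2R\mu<\delta$, so $\psi(s_c)$ and $\Phi(s_c)$ vanish near the query. At least $3M/4$ of the codewords $v_{i,a,r}$ of the current user are undisclosed. For each such $r$, let $u^{(r)}$ be block $r$ of $u$. Since $\mu\le\frac12$,

$$\Big\|u^{(r)}-\frac{v_{i,a,r}}M\Big\|^2\ge\|u^{(r)}\|^2-\frac{\|u^{(r)}\|}M+\frac1{M^2}\ge\frac3{4M^2}.$$

Summing over these blocks gives $\|u-z_{i,a}\|\ge3\epsilon/4$, so $\beta_{i,a}$ also vanishes near the query. Lemma A.2 therefore applies, with failure probability at most $0.1$ for a suitable $d_0=O(\log(KT))$.

**Conclusion.** The codeword $v_M$ is never disclosed. By averaging, some fixed choice of codewords makes the output satisfy $s_M<\delta$ with probability at least $0.8$. On that event, Lemma A.4 gives

$$\mathcal E_0>\frac{\kappa^2\epsilon^4}{16}\qquad\text{or}\qquad\frac1Q\sum_{i=1}^Q\mathcal E_i>\frac{\kappa^2\epsilon^2}{400}.$$

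Since $\epsilon^2\ge1/(9\sqrt n)$, taking expectations proves the theorem. ∎
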